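# Convergence of a Newton-like method through singular derivatives: how many parameter maps are needed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the method $x_{n+1}=x_n-(F'(x_n)+\alpha_n(F(x_n)))^{-1}F(x_n)$ on $\mathbb R^d$, where each $\alpha_n$ is a real multiple of one of $k$ linear maps fixed before the equation is known. We assume that $F'$ is Lipschitz, that $F$ satisfies an error bound, and that $F(x)$ makes an angle of at most $\theta$ with $x-x^*$. The derivative may be singular away from the solution $x^*$. For $0<\theta<\pi/4$, convergence from every initial point can be secured with $k=1$ if and only if $d=1,2,4$ or $8$. The least possible $k$ is the odd part of $d$ whenever $16\nmid d$, and we determine it up to rounding and a factor $6/5$ in all other dimensions. If the errors are not allowed to increase, the least $k$ is $d$, for every $0<\theta<\pi/2$. For sufficiently small $\theta$ we also prove convergence in Hilbert space with a constant parameter chosen from the initial residual.

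*2020 Mathematics Subject Classification.* 65H10, 65J15, 15A63, 55M30.

*Key words and phrases.* Newton-like method, singular derivative, convergence domain, Radon–Hurwitz number.

## 1. Introduction

Consider the equation

$$F(x)=0, \tag{1.1}$$

where $F$ is a Fréchet-differentiable operator from a real Hilbert space $X$ to itself. Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n) \tag{1.2}$$

stops when it meets a singular derivative. On the real line, Wu [15] and Wang and Wu [14] avoid this by using

$$x_{n+1}=x_n-\big(F'(x_n)+\alpha_n(F(x_n))\big)^{-1}F(x_n), \tag{1.3}$$

where $\alpha_n$ is multiplication by a real number. Versions for systems with diagonal $\alpha_n(y)$ appear in [7, 10]. Argyros and George [3] work in Banach space with a given sequence of maps $\alpha_n:X\to L(X,X)$. We take these maps to be linear. Formula (1.3) is the expanded form of their method, as used in [3, (2.59)].

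The convergence theorems in [3] assume that $F'(x_0)$ is invertible, and the Banach space theorem keeps the iterates in a ball on which $F'$ is invertible. We ask how far this restriction can be removed.

For $\beta,L>0$ and $0\le\theta<\pi/2$, let $\mathcal F(\beta,L,\theta)$ be the class of operators $F:X\to X$ having a zero $x^*$ such that, for all $x,y\in X$,

$$\|F'(x)-F'(y)\|\le L\|x-y\|, \tag{1.4}$$

$$\|x-x^*\|\le\beta\|F(x)\|, \tag{1.5}$$

$$\langle F(x),x-x^*\rangle\ge\cos\theta\,\|F(x)\|\,\|x-x^*\|. \tag{1.6}$$

The error bound (1.5) is a familiar substitute for invertibility [16]. On the real line it implies (1.6) for $F$ or for $-F$.

Call a list $A_1,\dots,A_k$ of linear maps $\mathbb R^d\to L(\mathbb R^d,\mathbb R^d)$ *sufficient* if, for every $F\in\mathcal F(\beta,L,\theta)$ and every $x_0$, there are real numbers $a_n$ and indices $j_n$ such that method (1.3) with $\alpha_n=a_nA_{j_n}$ is well defined and converges to $x^*$. Let $N$ be the least length of a sufficient list. The scalar method uses a list of length one.

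Write $d=2^\nu m$ with $m$ odd, and $\nu=4p+q$ with $0\le q\le3$. Set

$$\rho(d)=8p+2^q,\qquad \sigma(d)=\min\{2^\nu,\,2\nu+2\}.$$

Here $\rho(d)$ is the Radon–Hurwitz number. Our main result is that, for $0<\theta<\pi/4$,

$$\left\lceil \frac d{\sigma(d)}\right\rceil\le N\le\left\lceil \frac d{\rho(d)}\right\rceil . \tag{1.7}$$

Both sides equal $m$ when $16\nmid d$. The lower bound allows $a_n$ and $j_n$ to be chosen with full knowledge of $F$. The upper bound comes from an explicit rule with one sign to be tried both ways.

The topological tools are classical. For one map, the obstruction is the theorem of Hopf, Bott–Milnor and Kervaire on real division algebras [5, 6, 9]; see also Adams, Lax and Phillips [2]. For several maps we combine the product argument of Lusternik–Schnirelmann and Schwarz [13] with a computation of Adams [1]. To our knowledge, the connection with method (1.3), the parameter maps of Lemma 2.1 and the resulting bounds (1.7) are new.

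Section 2 contains the lower bounds and the convergence theorems. Section 3 contains examples.

## 2. Convergence analysis

We begin with three auxiliary results. For $x\ne0$, let $R_xs=s-2\langle s,x\rangle x/\|x\|^2$ be the reflection in $x^\perp$. In all proofs we take $x^*=0$.

**Lemma 2.1.** *Let $V\subseteq X$ be a subspace, $P$ the orthogonal projection onto $V$, and $e\in V$ a unit vector. Suppose that $\dim V=1$, or that $X=\mathbb R^d$ and $\dim V\le\rho(d)$. Then there is a linear map $A:X\to L(X,X)$ such that*

$$A(e)=I,\qquad A(x)x=\|x\|^2e,\qquad \|A(x)\|\le2\|x\|. \tag{2.1}$$

*Moreover, if $Px\neq0$, then $A(x)$ is invertible and*

$$\|A(x)^{-1}\|\le\frac{3\|x\|^2}{\|Px\|^3},\qquad A(x)^{-1}x=-R_xe. \tag{2.2}$$

*The map $-A$ has the same properties with $-e$ in place of $e$.*

*Proof.* There is a linear map $C:V\to L(X,X)$ with

$$C(e)=I,\qquad C(z)e=z,\qquad C(z)^*C(z)=C(z)C(z)^*=\|z\|^2I. \tag{2.3}$$

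If $\dim V=1$, take $C(te)=tI$. Otherwise, the Hurwitz–Radon theorem [12] gives orthogonal matrices $C_1=I,C_2,\dots,C_{\dim V}$ with $C_i^*C_j+C_j^*C_i=0$ for $i\ne j$. The vectors $C_ie$ are orthonormal. After conjugating by an orthogonal matrix that fixes $e$, we may assume that they span $V$. Then put $C(\sum z_iC_ie)=\sum z_iC_i$.

Write $x=z+w$ and $s=u+t$, with $z,u\in V$ and $w,t\in V^\perp$. Define

$$A(x)s=C(z)^*s-C(u)^*w+\langle w,t\rangle e. \tag{2.4}$$

This expression is bilinear and $A(e)=I$. Also $A(x)x=C(z)^*z+\|w\|^2e=\|x\|^2e$ and $\|A(x)\|\le\|z\|+\sqrt2\|w\|\le2\|x\|$.

To prove (2.2), let $\|x\|=1$, $c=\|z\|>0$, $p=A(x)s$ and $g=C(z)p$. Then $\|g\|=c\|p\|$ and

$$g=c^2s-C(z)C(u)^*w+\langle w,t\rangle z. \tag{2.5}$$

Polarizing (2.3) gives $C(u)C(z)^*+C(z)C(u)^*=2\langle z,u\rangle I$. Hence

$$\langle C(z)C(u)^*w,w\rangle=\langle z,u\rangle\|w\|^2$$

and

$$\langle C(z)C(u)^*w,u\rangle=\langle w,C(u)C(z)^*C(u)e\rangle=\big\langle w,\,2\langle z,u\rangle u-\|u\|^2z\big\rangle=0.$$

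Taking inner products of (2.5) with $u$ and with $w$, we obtain

$$c^2\|u\|^2+\langle w,t\rangle\langle z,u\rangle=\langle g,u\rangle,\qquad c^2\langle w,t\rangle=\langle z,u\rangle\|w\|^2+\langle g,w\rangle .$$

The second identity gives $\langle w,t\rangle\langle z,u\rangle\ge-\|p\|\|u\|\|w\|$. The first then gives

$$c^2\|u\|\le(c+\|w\|)\|p\|\le\sqrt2\|p\|.$$

Projecting (2.5) onto $V^\perp$ gives $c\|t\|\le\|p\|+\|u\|$, so $\|t\|\le(1+\sqrt2)\|p\|/c^3$. Therefore $\|s\|\le3\|p\|/c^3$.

Thus $A(x)$ is injective. It is a finite-rank perturbation of the invertible operator $C(z)^*$, so it is invertible, with the stated bound.

Finally, polarizing $A(x)x=\|x\|^2e$ gives $A(x)e=2\langle x,e\rangle e-x$, whence $A(x)R_xe=-x$. The assertion about $-A$ is immediate. □

**Lemma 2.2.** *Let $A_1,\dots,A_k:\mathbb R^d\to L(\mathbb R^d,\mathbb R^d)$ be linear, $k\ge1$.*

*(a) If $k<d/\sigma(d)$, there is a unit vector $y$ for which all the $A_j(y)$ are singular.*

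*(b) If $k<d$, there is a unit vector $y$ such that, for each $j$, either $A_j(y)$ is singular or $\langle A_j(y)^{-1}y,y\rangle=0$.*

*Proof.* (a) Suppose that the open sets $U_j=\{[y]:\det A_j(y)\ne0\}$ cover $M=\mathbb{RP}^{d-1}$. Let $H$ be the tautological line bundle on $M$. The map $y\otimes s\mapsto A_j(y)s$ trivializes $dH=H\otimes\mathbb R^d$ over $U_j$.

We have $H^*(M;\mathbb Z_2)=\mathbb Z_2[w]/(w^d)$, and the total Stiefel–Whitney class of $dH$ is $(1+w)^d=(1+w^{2^\nu})^m$ [11]. Since $m$ is odd, $w^{2^\nu}$ vanishes on each $U_j$. It therefore comes from a class in $H^*(M,U_j;\mathbb Z_2)$. The product of these $k$ relative classes lies in $H^*(M,M;\mathbb Z_2)=0$. Hence $w^{k2^\nu}=0$, that is,

$$k\,2^\nu\ge d.$$

Next let $\zeta=[H\otimes\mathbb C]-1\in K(M)$. By [1, Theorem 7.3], $\zeta$ has additive order $2^{\lfloor(d-1)/2\rfloor}$ and $\zeta^2=-2\zeta$. Choose compact sets $Z_j\subset U_j$ that still cover $M$. The class $d\zeta$ vanishes in each $K(Z_j)$. The same argument with relative products in $K$-theory [4] gives

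$$0=(d\zeta)^k=d^k(-2)^{k-1}\zeta .$$

Hence $k\nu+k-1\ge d/2-1$, that is, $k(2\nu+2)\ge d$. Together the two inequalities give $k\sigma(d)\ge d$, a contradiction.

(b) The polynomials $\det A_j(y)\,\langle\operatorname{adj}(A_j(y))y,y\rangle$ are homogeneous of odd degree $2d+1$. There are at most $d-1$ of them, so by the Borsuk–Ulam theorem they have a common zero on the unit sphere. □

The next lemma gives a computable test for switching to Newton's method. For $F\in\mathcal F(\beta,L,\theta)$ put $J=F'(x^*)$. With $x^*=0$, conditions (1.4)–(1.6) imply

$$\|Jx\|\ge\|x\|/\beta,\qquad\langle Jx,x\rangle\ge\cos\theta\,\|Jx\|\|x\|, \tag{2.6}$$

$$\|F(x)-Jx\|\le\tfrac L2\|x\|^2,\qquad\|F(x)-F'(x)x\|\le\tfrac L2\|x\|^2. \tag{2.7}$$

**Lemma 2.3.** *Let $X=\mathbb R^d$, $F\in\mathcal F(\beta,L,\theta)$ and $b=48\beta L/\cos^2\theta$. If*

$$\|F'(x)\|\le b\|F(x)\|, \tag{2.8}$$

*then $\|x-x^*\|\ge1/(2b)$. If (2.8) fails, then Newton's method started at $x$ is well defined and satisfies*

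$$\|x_{n+1}-x^*\|\le\beta L\|x_n-x^*\|^2\le\tfrac12\|x_n-x^*\|.$$

*Proof.* If (2.8) holds, then $x\ne0$, and (1.5) and (2.7) give $\|F(x)\|\le(b+\beta L/2)\|x\|\|F(x)\|$. This proves the first assertion.

For the second, let $\tau=\frac14\cos\theta$ and let $u,u'$ be unit vectors. Put $p=u\pm\tau u'$, with the sign chosen so that $\pm\langle Ju',u\rangle\le0$. Since $\frac34\le\|p\|\le\frac54$, (2.6) gives

$$3\tau\big(\tau\|Ju'\|-\|Ju\|\big)\le\langle Jp,p\rangle\le\tfrac54\|Ju\|+\tau^2\|Ju'\|.$$

Hence $\|Ju'\|\le\tau^{-2}\|Ju\|$. For $x\ne0$ it follows that

$$\|F'(x)\|\le\tau^{-2}\frac{\|Jx\|}{\|x\|}+L\|x\|\le\tau^{-2}\Big(\frac1{\|x\|}+\beta L\Big)\|F(x)\|.$$

Since $b=3\tau^{-2}\beta L$, failure of (2.8) forces $\|x\|<1/(2\beta L)$. On this ball $\|F'(x)^{-1}\|\le2\beta$, by (1.4) and (2.6). Now (2.7) gives the stated estimate. □

For comparison, recall the scalar criterion of Wang and Wu as stated in [3, Theorem 2.1]. Besides (1.4) and a condition on the domain, it requires

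$$|F'(x_0)^{-1}|\le\beta,\quad|F'(x_0)^{-1}F(x_0)|\le\eta,\quad\beta L\eta\le\tfrac12,\quad|\alpha_n|=\alpha\le\tfrac12\beta L. \tag{2.9}$$

In [3, Theorem 2.2], $L$ is replaced by a Lipschitz constant on a smaller interval. No criterion using only such data can admit $F'(x_0)=0\ne F(x_0)$. For example, $1-Lx^2/2$ and $1+Lx^2/2$ have the same data at $0$, and the second function has no zero.

Once $\beta$ is taken to be the constant in (1.5), reversing the last inequality of (2.9) removes all restrictions on $x_0$.

**Theorem 2.1.** *Let $F$ be a real function on an interval $I$, with a zero $x^*\in I$, satisfying (1.4) and (1.5) on $I$. Let $\alpha\ge\frac12\beta L$. Then, for every $x_0\in I$, method (1.3) with $\alpha_n=\alpha\operatorname{sign}(x_0-x^*)$ is well defined and converges monotonically and quadratically to $x^*$.*

*Proof.* By symmetry, let $x_n>0$. By (1.5) and (2.7), $F'(x_n)/F(x_n)=1/x_n+g$ with $|g|\le\beta L/2$. Thus $0\le\alpha+g\le2\alpha$, the step is defined, and

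$$0\le x_{n+1}=\frac{(\alpha+g)x_n^2}{1+(\alpha+g)x_n}\le\frac{2\alpha x_n^2}{1+2\alpha x_n}<x_n .$$

The conclusions follow. □

The constant $\frac12$ is sharp (Example 3.1). We now show that Theorem 2.1 has no counterpart in higher dimensions when the list of parameter maps is too short.

**Theorem 2.2.** *Let $X=\mathbb R^d$, $\beta,L>0$ and $0<\theta<\pi/2$, and let $A_1,\dots,A_k$ be linear maps as above.*

*(a) If $k<d/\sigma(d)$, there exist $F\in\mathcal F(\beta,L,\theta)$ and $x_0$ such that $F'(x)+aA_j(F(x))$ is singular for every $a\in\mathbb R$, every $j$ and every $x$ in a neighbourhood of $x_0$.*

*(b) If $k<d$, there exist $F\in\mathcal F(\beta,L,\theta)$ and $x_0$ such that, for every choice $\alpha_0=aA_j$, either $x_1$ is undefined or $\|x_1-x^*\|>\|x_0-x^*\|$.*

*In both cases $F$ is smooth and $\|x_0-x^*\|\le K/(\beta L\sin\theta)$, where $K$ is an absolute constant.*

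*Proof.* Take $y$ from the corresponding part of Lemma 2.2. Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[1,\infty)$. For an orthogonal projection $Q$ put $\psi(u)=\chi(\|u\|^2)Qu$. Then $\|\psi\|\le1$ and $\|\psi''\|\le K_0$, with $K_0$ absolute. Define

$$r=\frac{2K_0}{\beta L},\qquad x_0=\frac{3r}{\sin\theta}\,y,\qquad F(x)=\frac2\beta\Big[x-r\psi\Big(\frac{x-x_0}r\Big)\Big]. \tag{2.10}$$

Then $\|F''\|\le L$. The term containing $\psi$ vanishes unless $\|x\|\ge2r/\sin\theta$. Therefore

$$\big\|\tfrac\beta2F(x)-x\big\|\le\tfrac12\sin\theta\,\|x\|\qquad\text{for all }x,$$

which gives (1.5) and (1.6) with $x^*=0$.

Take $Q=I$. On the ball of radius $r/2$ about $x_0$, the operator $F$ is constant and equal to a positive multiple of $y$. This proves (a).

In case (b), if $x_1$ is defined, then $x_0-x_1=a^{-1}A_j(y)^{-1}y$. This vector is non-zero and orthogonal to $x_0$, so $\|x_1\|>\|x_0\|$. □

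We turn to the upper bounds.

**Theorem 2.3.** *Let $X=\mathbb R^d$ and $\beta,L>0$. In both parts below, $n_0$ is the first index at which $x_n$ violates (2.8), and $\alpha_n=0$ for $n\ge n_0$.*

*(a) Let $\theta<\pi/4$ and $k=\lceil d/\rho(d)\rceil$. There exist linear maps $A_1,\dots,A_k$, orthogonal projections $P_1,\dots,P_k$, a unit vector $e$ and a number $a>0$, all depending only on $d,\beta,L,\theta$, with the following property. Given $F\in\mathcal F(\beta,L,\theta)$ and $x_0$, let $\varepsilon=\pm1$ satisfy $\varepsilon\langle x_0-x^*,e\rangle\ge0$. For $n<n_0$ take $\alpha_n=\varepsilon aA_j$, where $j$ maximizes $\|P_jF(x_n)\|$. Then method (1.3) is well defined, $n_0$ is finite, and $x_n\to x^*$ quadratically.*

*(b) Let $\theta<\pi/2$, $A_j(y)=y_jI$ for $j=1,\dots,d$, and $a=16b\sqrt d/\cos\theta$. For $n<n_0$ take $\alpha_n=\operatorname{sign}(F_j(x_n))\,aA_j$, where $j$ maximizes $|F_j(x_n)|$. Then the same conclusions hold for every $F\in\mathcal F(\beta,L,\theta)$ and every $x_0$. Furthermore, $\|x_n-x^*\|$ is non-increasing.*

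*Proof.* By Lemma 2.3 it is enough to examine the steps with $n<n_0$ and to show that $n_0$ is finite. For such a step write $x=x_n$ and $y=F(x)$. Then (2.8) holds and $\|x\|\ge1/(2b)$.

(a) Let $\mu=\frac14\cos2\theta$ and fix a unit vector $e$. Choose a basis of $\mathbb R^d$ consisting of unit vectors within distance $\mu$ of $e$. Split it into $k$ non-empty groups of at most $\rho(d)$ vectors. Let $V_j$ be the span of the $j$-th group and $e_j$ one of its members. Let $P_j$ and $A_j$ be given by Lemma 2.1.

The $V_j$ span $\mathbb R^d$, so $\gamma=\min_{\|y\|=1}\max_j\|P_jy\|$ is positive. Put

$$\Gamma=3/\gamma^3,\qquad a=(\Gamma+4)b/\mu .$$

Changing the signs of $e$, the $e_j$ and the $A_j$ if necessary, we may assume that $\varepsilon=1$.

By (2.2) and (2.8), the operator $E=(aA_j(y))^{-1}F'(x)$ satisfies $\|E\|\le\Gamma b/a\le\frac14$. So the step $h=x_{n+1}-x$ is defined, and

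$$h=\frac1a(I+E)^{-1}R_ye_j=\frac1a(R_ye_j+\xi),\qquad\|\xi\|\le\frac{2\Gamma b}a,\qquad\|h\|\le\frac2a. \tag{2.11}$$

Suppose that $n_0=\infty$, and consider $\varphi(x)=\langle x,e\rangle/\|x\|^2$. Along the iterates, $|\varphi(x)|\le1/\|x\|\le2b$. Direct expansion gives

$$\|x+h\|^2\big(\varphi(x+h)-\varphi(x)\big)=\langle h,R_xe\rangle-\varphi(x)\|h\|^2. \tag{2.12}$$

By (1.6), $R_xR_y$ is the identity or a plane rotation through an angle of at most $2\theta$. Hence $\langle R_ye,R_xe\rangle\ge\cos2\theta=4\mu$. By (2.11), the right side of (2.12) is at least

$$\frac1a\Big(4\mu-\mu-\frac{2\Gamma b}a-\frac{8b}a\Big)=\frac\mu a .$$

Thus

$$\varphi(x_{n+1})-\varphi(x_n)\ge\frac{\mu}{a\|x_{n+1}\|^2}.$$

Since $\varphi(x_0)\ge0$, we have $1/\|x_{n+1}\|\ge\varphi(x_{n+1})\ge\varphi(x_1)>0$. So $\varphi$ increases by at least $\mu\varphi(x_1)^2/a$ at every step. This contradicts $\varphi(x_n)\le2b$.

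(b) Now $\alpha_n(y)=\lambda I$ with $\lambda=a\max_j|y_j|$. The number $t=\|y\|/\lambda$ lies in $[1/a,\sqrt d/a]$, and $\|F'(x)\|/\lambda\le bt\le\frac1{16}\cos\theta$. So the step is defined, and

$$x_{n+1}=x-t\Big(\frac y{\|y\|}+\xi\Big),\qquad\|\xi\|\le\tfrac18\cos\theta .$$

Using (1.6) and $4t\le\frac12\|x\|\cos\theta$, we get

$$\|x_{n+1}\|^2\le\|x\|^2-\tfrac74t\|x\|\cos\theta+4t^2\le\|x\|^2-\frac{\cos\theta}{2ab}.$$

Hence the errors decrease and $n_0$ is finite. □

**Corollary 2.1.** *Let $X=\mathbb R^d$ and $\beta,L>0$.*

*(a) If $0<\theta<\pi/4$, then (1.7) holds. In particular, $N=1$ if and only if $d\in\{1,2,4,8\}$. Moreover, $N=\lceil d/\rho(d)\rceil$ if $\nu\le3$ or $\nu\equiv3\pmod4$. In every dimension $\sigma(d)\le\frac65\rho(d)$.*

*(b) If $0<\theta<\pi/2$, the shortest list that secures convergence with non-increasing errors has length $d$. For odd $d$ we have $N=d$ on this whole range of angles.*

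*Proof.* Combine Theorems 2.2 and 2.3. For $\nu\le3$ we have $\rho(d)=\sigma(d)=2^\nu$. For $\nu\ge4$ we have $\sigma(d)=2\nu+2<d$, while $\rho(d)$ equals $2\nu+1$, $2\nu$, $2\nu$, $2\nu+2$ for $\nu\equiv0,1,2,3\pmod 4$, respectively. □

For small angles, neither the switching between maps nor the final change to Newton's method is needed. As in Theorem 2.1, one constant parameter does the whole job. We prove this in Hilbert space and make no attempt to optimize the constants.

**Theorem 2.4.** *Let $P,e,A$ be as in Lemma 2.1, let $0<\gamma\le1$, and put $\delta=10^{-5}\gamma^5$. Let $F\in\mathcal F(\beta,L,\theta)$ with $\theta\le\delta$, and let $a\ge\beta L/\delta$. Suppose that*

$$\|PF(x_0)\|\ge\gamma\|F(x_0)\|>0,\qquad\langle F(x_0),e\rangle\ge0. \tag{2.13}$$

*Then method (1.3) with $\alpha_n=aA$ for all $n$ is well defined and converges to $x^*$. Moreover,*

$$\|x_{n+1}-x^*\|\le\frac{4a}\gamma\|x_n-x^*\|^2. \tag{2.14}$$

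*Proof.* Replacing $F(x)$ by $F(x/a)$, we may assume that $a=1$ and $\beta L\le\delta$. Put $c=\gamma/2$. We shall use the inversion $\iota(x)=x/\|x\|^2$, which satisfies

$$\|\iota(x)-\iota(x')\|=\frac{\|x-x'\|}{\|x\|\|x'\|}. \tag{2.15}$$

*Step 1: normalization.* For a unit vector $u$ put $\lambda(u)=\langle Ju,u\rangle$. For unit vectors $u,u'$, the vectors $p=(u+u')/2$ and $p'=(u-u')/2$ are orthogonal. So (2.6) gives

$$|\lambda(u)-\lambda(u')|=2|\langle Jp,p'\rangle+\langle Jp',p\rangle|\le2\theta\|J\|.$$

Also $\|Ju'-\lambda(u')u'\|\le\theta\|J\|$. Hence $\|J-\lambda(u)I\|\le3\theta\|J\|$, and therefore $\|J-\lambda(u)I\|\le4\theta\lambda(u)$.

For $x\ne0$ set

$$r=\|x\|,\qquad q=\langle F(x),x\rangle/r^2,\qquad G=F'(x)/q,\qquad y=F(x)/q.$$

Then $q\ge\cos\theta/\beta$ and $|q-\lambda(x/r)|\le Lr/2$. It follows that $\|F'(x)-qI\|\le4\theta q+(\frac32+2\theta)Lr$. Together with (1.6) and (2.7), this gives

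$$\|G-I\|\le4\delta+2\delta r,\qquad\|y-x\|\le2\delta r,\qquad\|Gx-y\|\le\delta r^2. \tag{2.16}$$

*Step 2: one iteration.* Suppose that

$$\|P(e+x)\|\ge c(1+r). \tag{2.17}$$

Put $B=G+A(y)$ and $B_0=I+A(x)=A(e+x)$. By (2.1), (2.2) and (2.16),

$$\|B-B_0\|\le6\delta(1+r),\qquad\|B_0^{-1}\|\le\frac3{c^3(1+r)}.$$

Since $18\delta/c^3\le\frac12$, the operator $B$ is invertible and $\|B^{-1}\|\le6/(c^3(1+r))$. Thus the next iterate $x^+=x-B^{-1}y$ is defined.

We compare it with $\hat x=r^2(e+x)/\|e+x\|^2$. By (2.1) and (2.15),

$$B_0\hat x=A(x)x,\qquad B_0(x-\hat x)=x,\qquad\iota(\hat x)=\iota(x)+\frac e{r^2},$$

$$\|\hat x\|=\frac{r^2}{\|e+x\|},\qquad\|x-\hat x\|=\frac r{\|e+x\|}.$$

The vector $\Delta=B(x^+-\hat x)$ can therefore be written in two ways:

$$\Delta=(B-B_0)(x-\hat x)+(x-y)=(Gx-y)+A(y-x)x-(B-B_0)\hat x.$$

The first gives $\|\Delta\|\le8\delta r/c$, and the second gives $\|\Delta\|\le11\delta r^2/c$. Hence $(1+r)\|\Delta\|\le19\delta r^2/c$, and

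$$\|x^+-\hat x\|\le\frac{\eta r^2}{(1+r)^2},\qquad\eta=\frac{114\delta}{c^4}\le\frac\gamma{50}.$$

Since $r^2/(1+r)\le\|\hat x\|\le r^2/c$, we get

$$\frac{(1-\eta)r^2}{1+r}\le\|x^+\|\le\frac{4r^2}{\gamma}. \tag{2.18}$$

Applying (2.15) to $x^+$ and $\hat x$ now yields

$$\iota(x^+)=\iota(x)+\|\iota(x)\|^2(e+\xi),\qquad\|\xi\|\le\frac\eta{1-\eta}\le\frac\gamma8. \tag{2.19}$$

*Step 3: induction.* Put $f=F(x_0)/\|F(x_0)\|$ and

$$v_n=\iota(x_n),\qquad\tau_n=\sum_{i<n}\|v_i\|^2,\qquad T_n=\|v_0\|+\tau_n.$$

We show that $x_n$ is defined and non-zero, and that

$$\big\|\,v_n-\|v_0\|f-\tau_ne\,\big\|\le\gamma T_n/8. \tag{2.20}$$

For $n=0$ this follows from (1.6). Assume it for $n$. Then $\|v_n\|\le\frac98T_n$. By (2.13), for every $\tau\ge0$,

$$\|P(v_n+\tau e)\|\ge\gamma\Big(\frac1{\sqrt2}-\frac18\Big)(T_n+\tau)\ge c(\|v_n\|+\tau). \tag{2.21}$$

Take $\tau=\|v_n\|^2$ and divide by $\tau$. This gives (2.17) at $x_n$. Then (2.19) gives (2.20) for $n+1$.

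Finally, (2.21) with $\tau=0$ shows that $\|v_n\|\ge cT_n$. Hence $T_{n+1}\ge T_n+c^2T_n^2$, so $\|v_n\|\to\infty$ and $x_n\to0$. Estimate (2.14) is the upper bound in (2.18) with the scaling undone. □

**Remark 2.1.** (a) Split $\mathbb R^d$ into $k=\lceil d/\rho(d)\rceil$ orthogonal subspaces of dimension at most $\rho(d)$, and apply Lemma 2.1 to each. For any $x_0\neq x^*$, one of the maps $\pm A_j$ satisfies (2.13) with $\gamma=k^{-1/2}$, and it can be read off from $F(x_0)$. So for $\theta\le10^{-5}k^{-5/2}$, the upper bound in (1.7) is achieved with constant sequences $\alpha_n$.

(b) In any Hilbert space, Theorem 2.4 applies with $\gamma=1$ if the map may depend on the initial residual. Take $e=F(x_0)/\|F(x_0)\|$ and

$$A(y)s=\langle y,e\rangle s-\langle s,e\rangle y+\langle y,s\rangle e .$$

**Remark 2.2.** (a) Theorem 2.2 concerns multiples of finitely many linear maps fixed in advance. It does not cover linear combinations of these maps. Nor does it cover nonlinear terms such as $a\|F(x)\|I$, used in pseudo-transient continuation [8]. Theorem 2.3(b) imitates that term with $d$ linear maps.

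(b) We have not determined $N$ in every dimension. The first case left open by (1.7) is $d=32$, where $N$ is $3$ or $4$. For even $d$ and $\pi/4\le\theta<\pi/2$ we have proved only $d/\sigma(d)\le N\le d$.

## 3. Examples

The first example shows that Theorem 2.1 is sharp. The others illustrate the results for systems.

**Example 3.1.** Let $0\le\alpha<\frac12$ and $\ell=2/(1-2\alpha)$. On $I=[0,\ell]$ define

$$F(x)=x+\tfrac12x(\ell-x).$$

Then (1.4) and (1.5) hold with $\beta=L=1$ and $x^*=0$. However,

$$F'(\ell)+\alpha F(\ell)=1-\ell/2+\alpha\ell=0,$$

so the method is undefined at $x_0=\ell$.

**Example 3.2.** On $X=\mathbb R^2=\mathbb C$ let

$$F(x)=x+\frac{8x}{1+|x|^2}.$$

With $r=|x|$ we have

$$\|F''(x)\|\le\frac{48r}{(1+r^2)^2}+\frac{64r^3}{(1+r^2)^3}\le24,\qquad F'(x)x=\Big(\frac{r^2-3}{r^2+1}\Big)^2x .$$

Thus $F\in\mathcal F(1,24,0)$, and $F'$ is singular on the circle $r=\sqrt3$, which surrounds the solution. On this circle Newton's method is undefined and the criteria of [3] do not apply.

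For $V=X$ and $e=1$, formula (2.4) gives $A(y)s=\bar ys$. By Theorem 2.4, for all sufficiently large $a$, the iteration

$$F'(x_n)s_n\pm a\,\overline{F(x_n)}\,s_n=F(x_n),\qquad x_{n+1}=x_n-s_n,$$

converges from every $x_0$. The sign is fixed once, so that $\pm\operatorname{Re}F(x_0)\ge0$. The same formula works with quaternions in $\mathbb R^4$ and with octonions in $\mathbb R^8$.

**Example 3.3.** Let $d\ge2$. In (2.10), let $y$ be the first coordinate vector and $Q$ the projection onto the second coordinate axis. Then $F'(x_0)$ has rank $d-1$, and the matrix

$$F'(x_0)+\operatorname{diag}\big(\lambda_1F_1(x_0),\dots,\lambda_dF_d(x_0)\big)$$

has a zero second column for all $\lambda_1,\dots,\lambda_d$. So for $\theta>0$ no list of maps $y\mapsto\operatorname{diag}(\lambda_iy_i)$ is sufficient, whatever its length. By contrast, for $0<\theta<\pi/4$, Corollary 2.1 gives the following exact values.

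| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 12 | 16 | 24 | 127 | 128 | 129 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $N$ | 1 | 1 | 3 | 1 | 5 | 3 | 7 | 1 | 9 | 5 | 3 | 2 | 3 | 127 | 8 | 129 |
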